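# A Short Proof of the Invariant Discriminator Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure-preserving generative adversarial networks (GANs) rest on a theorem of Birrell, Katsoulakis, Rey-Bellet and Zhu. It states that a variational divergence between two group-invariant distributions can be computed with invariant discriminators alone, provided the discriminator space is stable under symmetrization. The theorem covers integral probability metrics, $(f,\Gamma)$-divergences and Sinkhorn divergences with invariant cost. We prove the three cases together, under the original hypotheses, by integrating one linear inequality twice. The only theorem invoked is Fubini–Tonelli. We also give short proofs of the extensions to general concave objectives and to probability kernels.

## 1 Introduction

A GAN (Goodfellow et al., 2014) learns a distribution by minimizing a divergence defined as a supremum over discriminators. When the data have a symmetry, it is natural to search only among discriminators with the same symmetry. Birrell et al. (2022b, Theorem 4.1) showed that this restriction leaves the divergence unchanged when both distributions are invariant.

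Their proof begins with a lemma identifying symmetrization as a projection on functions, a projection on measures, and a conditional expectation. They then treat $(f,\Gamma)$-divergences by Jensen's inequality, note that integral probability metrics (IPMs) are similar, and carry out a separate calculation for Sinkhorn divergences. They also give an argument that covers all three families at once (their Theorem 4.3). It requires a weak topology on the discriminators, the Fenchel–Moreau theorem, and semicontinuity results from Birrell et al. (2022a).

We observe that the problem is linear once each objective is written as the expected payoff of a pair of samples. In all three families, the payoff is the largest function obeying a list of linear constraints with invariant coefficients, and such constraints survive averaging over the group. This replaces the preparatory lemma and the separate calculations by a single inequality. No conditional expectation, symmetrization of measures, or topology on the discriminator space is needed. Infinite values of $f^*$ and unbounded costs require no special treatment.

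Section 2 discusses earlier averaging arguments and Section 3 fixes the definitions. Section 4 gives the proof, followed by the extensions, on which the proof does not depend.

## 2 Related Work

Averaging a candidate solution over a group is a classical device, and we share it with the original proof. For linear and semidefinite programs with finite symmetry groups it appears in Bödi and Herr (2009, Theorem 18) and Gatermann and Parrilo (2004, Theorem 3.3). Invariant potentials for the unregularized Kantorovich problem, which is already linear, were studied by Moameni (2013) and Zaev (2014, Section 5). Our proof follows the linear programming argument. Its contribution is to put the three divergences in a common form to which that argument applies directly.

For convex losses, the benefit of group averaging is usually derived from Jensen's inequality, in the manner of Rao–Blackwell; see Chen, Dobriban and Lee (2020, Lemma 1) and Lyle et al. (2020, Proposition 5). Orbanz (2024, Theorem 6) proves a general principle for amenable groups under compactness and semicontinuity assumptions. Chen et al. (2023) quote the invariant discriminator theorem and build sample complexity bounds on it. None of these results is used below.

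## 3 Background and Motivation

### 3.1 Variational representations for divergences

Let $X$ be a measurable space, $\mathcal M_b(X)$ the bounded measurable real functions on it, and $P,Q$ probability measures on $X$. We write $D^\Gamma(Q\|P)$ for any of the following.

**(a) $\Gamma$-IPMs.** For $\Gamma\subset\mathcal M_b(X)$,
$$
W^\Gamma(Q,P)=\sup_{\gamma\in\Gamma}\{E_Q[\gamma]-E_P[\gamma]\}. \tag{1}
$$

**(b) $(f,\Gamma)$-divergences** (Birrell et al., 2022a). Let $f$ be a real convex function on an interval $I\ni1$, with $f(1)=0$. Put $f^*(s)=\sup_{t\in I}\{ts-f(t)\}\in(-\infty,\infty]$. As a supremum of continuous functions, $f^*$ is Borel. For $\Gamma\subset\mathcal M_b(X)$,
$$
D_f^\Gamma(Q\|P)=\sup_{\nu\in\mathbb R}\,\sup_{\gamma\in\Gamma}\{E_Q[\gamma]-\nu-E_P[f^*(\gamma-\nu)]\}. \tag{2}
$$

**(c) Sinkhorn divergences.** Let $c:X^2\to[0,\infty)$ be measurable, $\epsilon>0$, and $\Gamma\subset\mathcal M_b(X)^2$. With $(\gamma_1\oplus\gamma_2)(x,y)=\gamma_1(x)+\gamma_2(y)$, the entropic transport cost in dual form (Genevay et al., 2016) is
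$$
W^\Gamma_{c,\epsilon}(Q,P)=\sup_{(\gamma_1,\gamma_2)\in\Gamma}\Big\{E_P[\gamma_1]+E_Q[\gamma_2]-\epsilon E_{P\times Q}\big[e^{(\gamma_1\oplus\gamma_2-c)/\epsilon}\big]+\epsilon\Big\}. \tag{3}
$$
The Sinkhorn divergence is $W^\Gamma_{c,\epsilon}(Q,P)-\frac12W^\Gamma_{c,\epsilon}(Q,Q)-\frac12W^\Gamma_{c,\epsilon}(P,P)$, whenever this expression is defined. Our identities hold for each of its three terms, finite or not.

### 3.2 Group invariance and the symmetrization operator

Let $\Sigma$ be a compact Hausdorff group with Haar probability measure $\mu_\Sigma$. It acts on $X$ by a jointly measurable map $(\sigma,x)\mapsto T_\sigma(x)=\sigma x$. A function $\gamma$ is *invariant* if $\gamma\circ T_\sigma=\gamma$ for all $\sigma$, and a measure $P$ is *invariant* if $P\circ T_\sigma^{-1}=P$ for all $\sigma$. The invariant members of $\Gamma$ form the set $\Gamma^{\rm inv}_\Sigma$.

The symmetrization of a bounded measurable function, taken componentwise for tuples, is
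$$
S_\Sigma[\gamma](x)=\int_\Sigma\gamma(\sigma x)\,\mu_\Sigma(d\sigma).
$$
It is an invariant function, since replacing $x$ by $\sigma'x$ amounts to a right translation of $\mu_\Sigma$.

## 4 Theory

### 4.1 Invariant discriminator theorem

**Theorem 4.1** (Birrell et al., 2022b, Theorem 4.1). *Let $P$ and $Q$ be invariant and let $S_\Sigma[\Gamma]\subset\Gamma$. Then*
$$
D^\Gamma(Q\|P)=D^{\Gamma^{\rm inv}_\Sigma}(Q\|P)
$$
*for every $\Gamma$-IPM, every $(f,\Gamma)$-divergence, and every Sinkhorn divergence whose cost satisfies $c(\sigma x,\sigma y)=c(x,y)$ for all $\sigma,x,y$.*

*Proof.* Fix $\nu$ in (2). The expressions in braces in (1)–(3) equal $E_{P\times Q}[h_\gamma]$, where the payoff $h_\gamma(x,y)$ is, respectively,
$$
\begin{aligned}
&\text{(a)}\quad \gamma(y)-\gamma(x),\\
&\text{(b)}\quad \gamma(y)-\nu-f^*(\gamma(x)-\nu)=\inf_{t\in I}\{-t\gamma(x)+\gamma(y)+f(t)+(t-1)\nu\},\\
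&\text{(c)}\quad s-\epsilon e^{(s-c)/\epsilon}+\epsilon=\inf_{t>0}\{(1-t)s+tc+\epsilon(t\log t-t+1)\},
\end{aligned}
$$
with $s=\gamma_1(x)+\gamma_2(y)$ and $c=c(x,y)$. Identity (b) is the definition of $f^*$. In (c) the $t$-derivative is $c-s+\epsilon\log t$, so the minimum is attained at $t=e^{(s-c)/\epsilon}$.

Each payoff is measurable and bounded above: take $t=1$ in (b), and drop the exponential in (c). Setting $\gamma_1=\gamma_2=\gamma$ in (a) and (b), we see that each has the form
$$
h_\gamma(x,y)=\inf_t\{a_t\gamma_1(x)+b_t\gamma_2(y)+k_t(x,y)\}, \tag{4}
$$
where the numbers $a_t,b_t$ and the functions $k_t$ do not depend on $\gamma$, and $k_t(\sigma x,\sigma y)=k_t(x,y)$. Hence, for all $t,\sigma,x,y$,
$$
h_\gamma(\sigma x,\sigma y)\le a_t\gamma_1(\sigma x)+b_t\gamma_2(\sigma y)+k_t(x,y). \tag{5}
$$
Integrate over $\sigma$ and take the infimum over $t$:
$$
\int_\Sigma h_\gamma(\sigma x,\sigma y)\,\mu_\Sigma(d\sigma)\le h_{S_\Sigma[\gamma]}(x,y). \tag{6}
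$$
Now integrate over $(x,y)\sim P\times Q$. For each $\sigma$, the pair $(\sigma x,\sigma y)$ also has law $P\times Q$. Since $h_\gamma$ is bounded above, Fubini–Tonelli gives
$$
E_{P\times Q}[h_\gamma]\le E_{P\times Q}[h_{S_\Sigma[\gamma]}].
$$
For $\gamma\in\Gamma$ we have $S_\Sigma[\gamma]\in\Gamma^{\rm inv}_\Sigma\subset\Gamma$, so the suprema over $\Gamma$ and $\Gamma^{\rm inv}_\Sigma$ agree. This holds for every $\nu$ and for each of the pairs $(Q,P)$, $(Q,Q)$, $(P,P)$, which proves the theorem. $\square$

**Remark 4.2.** The passage from (5) to (6) is the elementary step that also underlies Jensen's inequality. Here no supporting lines have to be constructed, because (b) and (c) display them. Some step of this kind is unavoidable. Indeed, let the circle act on itself, and take $P=Q=\mu_\Sigma$, $f(t)=t\log t$ and $\Gamma=\{\gamma,S_\Sigma[\gamma]\}$. The theorem then says exactly that $E_P[\gamma]\le\log E_P[e^\gamma]$.

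#### 4.1.1 Extension to general objective functionals

An abstract concave objective need not come with a formula like (4). Birrell et al. produce a representation by affine functionals using the Fenchel–Moreau theorem. One can instead sample finitely many group elements, as in Maurey's empirical method (Pisier, 1981), and use only the definition of concavity.

Let $V\subset\mathcal M_b(X)^n$ be a subspace stable under $S_\Sigma$ and under composition with each $T_\sigma$. Give $V$ the weakest topology making continuous all functionals $\tau(\gamma)=\sum_{i=1}^n\int\gamma_i\,dm_i$, where the $m_i$ are finite signed measures.

**Theorem 4.3** (Birrell et al., 2022b, Theorem 4.3). *Let $P,Q$ be invariant. Let $H(\cdot\,;Q,P):V\to[-\infty,\infty)$ be concave and upper semicontinuous, with*
$$
H(\gamma\circ T_\sigma;Q,P)=H(\gamma;Q\circ T_\sigma^{-1},P\circ T_\sigma^{-1})\qquad\text{for all }\gamma,\sigma.
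$$
*For $\Gamma\subset V$ put $D_H^\Gamma=\sup_{\gamma\in\Gamma}H(\gamma;Q,P)$. Then $D_H^\Gamma\le D_H^{S_\Sigma[\Gamma]}$. When $S_\Sigma[\Gamma]\subset\Gamma$, we also have $S_\Sigma[\Gamma]=\Gamma_\Sigma^{\rm inv}$ and $D_H^\Gamma=D_H^{\Gamma_\Sigma^{\rm inv}}$.*

*Proof.* Fix $\gamma\in\Gamma$. The set $C=\{u\in V:H(u;Q,P)\ge H(\gamma;Q,P)\}$ is closed and convex, and contains every $\gamma\circ T_\sigma$. It therefore contains every average $u_N=\frac1N\sum_{j=1}^N\gamma\circ T_{\sigma_j}$.

Draw the $\sigma_j$ independently from $\mu_\Sigma$. For each $\tau$, the variable $\tau(u_N)$ has mean $\tau(S_\Sigma[\gamma])$ by Fubini, and variance $O(1/N)$. A basic neighborhood of $S_\Sigma[\gamma]$ involves finitely many $\tau$, so by Chebyshev's inequality it contains some realization of $u_N$ for large $N$. Thus $S_\Sigma[\gamma]\in C$, which gives the inequality.

If $S_\Sigma[\Gamma]\subset\Gamma$, the reverse inequality is immediate. In that case $S_\Sigma[\Gamma]=\Gamma_\Sigma^{\rm inv}$, because $S_\Sigma$ produces invariant functions and fixes them. $\square$

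The argument shows that any closed convex subset of $V$ containing the orbit of $\gamma$ contains $S_\Sigma[\gamma]$. It therefore also proves Lemma 4.15 of Birrell et al. (2022b), their general criterion for $S_\Sigma[\Gamma]\subset\Gamma$, without a separation theorem.

#### 4.1.2 Extension to other structure-preserving operators

The constraints in (4) can be integrated against other averages too. For a probability kernel $K$ on $X$, put $S_K[\gamma](x)=\int\gamma\,dK_x$ and $S^K[P]=\int K_x\,P(dx)$. When $K_x$ is the law of $\sigma x$ under $\mu_\Sigma$, we have $S_K=S_\Sigma$, and we write $S^\Sigma$ for $S^K$.

**Theorem 4.4** (Birrell et al., 2022b, Theorems 4.5 and 4.7). *Let $D^\Gamma$ be a $\Gamma$-IPM or an $(f,\Gamma)$-divergence.*

1. *Suppose $S_K[\Gamma]\subset\Gamma$, $S^K[P]=P$ and $S^K[Q]=Q$. Then $D^\Gamma(Q\|P)=D^{S_K[\Gamma]}(Q\|P)$. The same is true of a Sinkhorn divergence whose cost is fixed by $S_K$ in each variable. If also $S_K\circ S_K=S_K$, then $S_K[\Gamma]=\{\gamma\in\Gamma:S_K[\gamma]=\gamma\}$.*
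2. *Suppose $S_\Sigma[\Gamma]\subset\Gamma$. Then $D^{\Gamma^{\rm inv}_\Sigma}(Q\|P)=D^\Gamma(S^\Sigma[Q]\|S^\Sigma[P])$ for arbitrary $P,Q$.*

*Proof.* Each $k_t$ is a constant, or $tc$ plus a constant, so its integral against $K_x\times K_y$ is $k_t(x,y)$. Integrate the inequality
$$
h_\gamma(x',y')\le a_t\gamma_1(x')+b_t\gamma_2(y')+k_t(x',y')
$$
against $K_x(dx')K_y(dy')$, take the infimum over $t$, and integrate against $P\times Q$. For arbitrary $P,Q$ this gives
$$
E_{S^K[P]\times S^K[Q]}[h_\gamma]\le E_{P\times Q}[h_{S_K[\gamma]}]. \tag{7}
$$

In part 1 the left side is $E_{P\times Q}[h_\gamma]$, so the suprema over $\Gamma$ and its subset $S_K[\Gamma]$ agree. The last assertion holds because the range of an idempotent map $\Gamma\to\Gamma$ is its set of fixed points.

In part 2, inequality (7) gives "$\ge$". For invariant $\gamma$ we have $h_\gamma(\sigma x,\sigma'y)=h_\gamma(x,y)$ for all $\sigma,\sigma'$. Hence $h_\gamma$ has the same expectation under $P\times Q$ as under $S^\Sigma[P]\times S^\Sigma[Q]$, which gives "$\le$". $\square$
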